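# Slight Exaggerations Outrun the Truth in Linear Social Learning on Spatial Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study how a correct theory, known at first to one individual, spreads among agents who average their Bayesian posteriors with their neighbors' beliefs. Likelihoods, self-confidences and nonzero influence weights are bounded away from zero. We first show that if every false state can be detected near every agent, then all agents learn in time proportional to the diameter of the network. Our main result is that this speed is fragile. Suppose that the first individual also entertains a theory that overstates, by a small amount $\varepsilon$, how far the truth departs from the status quo. On every reversible network of subexponential growth with independent, uniformly informative signals, an agent at a large distance $r$ abandons the status quo by time $O(r)$, but what she adopts is the exaggeration. For any $M$, if $\varepsilon$ is small enough, her expected belief in the truth stays exponentially small in $\varepsilon r$ until time $Mr$. When evidence is strong relative to social influence, the learning time of the most distant agents has exact order $r/\varepsilon$.**

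## I. Introduction

New ideas usually begin with a few people and reach everyone else through social contact [2], [3]. What travels is rarely a simple yes or no. A farmer who hears of a new seed also hears how much it is supposed to raise her yield. One would therefore like to know both how quickly a good idea spreads and whether it arrives intact.

Tahbaz-Salehi, Sandroni, and Jadbabaie [1] introduced a model in which these questions can be asked. Each agent repeatedly applies Bayes' rule to a private signal and averages the result with her neighbors' beliefs. They proved that on a strongly connected network all forecasts become correct, even if only one agent initially considers the truth possible. Their theorem does not say how long this takes or what the agents believe in the meantime.

In this paper, we address both questions for large networks with uniformly positive weights and likelihoods. First, we show that if every false state is detectable within a bounded distance of every agent, then the learning time is at most proportional to the diameter. The bound involves neither the number of agents nor a spectral gap.

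We then let the originator entertain two versions of her idea: the correct one, and one that exaggerates it by $\varepsilon$. We assume independent, uniformly informative signals and a reversible network of subexponential growth, such as a grid of any dimension. An agent at a large distance $r$ gives up the status quo by time $O(r)$. Yet for any $M$, if $\varepsilon$ is small enough, she is nearly certain of the exaggeration from then until time $Mr$. Thus a rival close enough to the truth slows the truth by an arbitrarily large factor. Under an explicit strong-evidence condition, the most distant agents need time of exact order $r/\varepsilon$. If growth is also polynomial, a suitable $\varepsilon$ prolongs the error to a time of order $r^2/\log r$.

The cause is selection. Belief in a new idea reaches an agent along many chains of people, and chains whose members happened to see favorable signals carry more of it. The evidence embodied in her belief is therefore a flattering sample, although all signals are honest and all beliefs are reported in full.

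Earlier work on this model concerns the long run on a fixed network. Learning of the state was established in [4], [5]. Asymptotic exponential rates for linear averaging are studied in [6], [7], and more general aggregation rules in [8], [9]. Finite-time bounds, which depend on the mixing of the network, are known for logarithmic averaging [10]. That rule cannot spread an idea from one person, since a neighbor's zero belief acts as a veto. We are not aware of earlier results on the speed at which a single agent's theory spreads in the model of [1], or on its distortion along the way.

Our work is also related to the study of misinformation. False stories have been observed to travel faster than true ones [11]. Models of distortion in networks have relied on forceful or stubborn agents [12], [13], mutation of messages [14], or a preference for reporting successes [15]. None of these is present here. Several of our ideas come instead from population biology and statistical physics: the wave of advance of a favored type [16], the sorting of traits at an invasion front [17], and the fact that dispersal can raise growth in a noisy environment [18]. Our sums over paths are partition functions of directed polymers, and the interpolation and concentration arguments that we apply to them are standard in that subject [19].

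Section II presents the model, and Section III the environments that we study. Section IV proves the diameter bound, and Section V the main theorem. Section VI determines the length of the delay, and Section VII concludes.

## II. The Model

### A. Agents and Signals

There are $n\ge2$ agents and a finite set $\Theta$ of states, of which $\theta^*$ is true. At each time $t\geq1$, agent $i$ observes a signal $\omega_{i,t}$ from a finite set. Its law in state $\theta$ is $\ell_i(\cdot|\theta)$, and we write $p_i=\ell_i(\cdot|\theta^*)$. Signal profiles are independent and identically distributed over time. Probabilities are computed under $\theta^*$, and $\mathbb E_t$ denotes expectation given all signals up to time $t$.

### B. The Network

Influence is described by an irreducible stochastic matrix $A=(a_{ij})$. A *path* from $j$ to $i$ on $[s,t]$ is a sequence $\gamma_s=j,\dots,\gamma_t=i$ whose weight $a(\gamma)=\prod_{k=s+1}^t a_{\gamma_k\gamma_{k-1}}$ is positive. The least length of such a path is $d(j,i)$. The pair $(\gamma_k,k)$ is a *pause* of $\gamma$ if $\gamma_k=\gamma_{k-1}$.

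We assume throughout that, for a fixed $\eta>0$, every $a_{ii}$, every nonzero $a_{ij}$, and every $\ell_i(\omega|\theta)$ is at least $\eta$.

### C. Belief Updates and Paths

Agent $i$ holds the belief $\mu_{i,t}$ and the forecast $m_{i,t}=\sum_\theta\mu_{i,t}(\theta)\ell_i(\cdot|\theta)$. As in [1],

$$\mu_{i,t+1}(\theta)=a_{ii}\,\mu_{i,t}(\theta)\frac{\ell_i(\omega_{i,t+1}|\theta)}{m_{i,t}(\omega_{i,t+1})}+\sum_{j\ne i}a_{ij}\mu_{j,t}(\theta).\tag{1}$$

In particular,

$$\mu_{i,t}(\theta)\ge\eta^{2(t-s)}\mu_{j,s}(\theta)\quad\text{whenever } d(j,i)\le t-s.\tag{2}$$

For a function $\varphi$ of agent and time, define the matrix

$$Z_{s,t}[\varphi](i,j)=\sum_{\gamma}a(\gamma)\exp\Big(\sum_{e\text{ a pause of }\gamma}\varphi(e)\Big),$$

where $\gamma$ ranges over the paths from $j$ to $i$ on $[s,t]$. These matrices multiply over consecutive intervals, and $Z_{s,t}[0]=A^{t-s}$. For $\lambda\in[0,1]$, Hölder's inequality gives, entry by entry,

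$$Z[(1-\lambda)\varphi+\lambda\varphi']\le Z[\varphi]^{1-\lambda}Z[\varphi']^{\lambda}.\tag{3}$$

A path pauses at most once per period. Hence, if $\varphi$ is adapted, $\varphi'$ is deterministic, and $\mathbb E_{t-1}e^{\varphi(i,t)}\le e^{\varphi'(i,t)}$ for all $i,t$, then

$$\mathbb EZ[\varphi]\le Z[\varphi'].\tag{4}$$

Let $Y(i,t)=\log\big(p_i(\omega_{i,t})/m_{i,t-1}(\omega_{i,t})\big)$. Iterating (1) shows that the vector of beliefs in the truth satisfies $\mu_t(\theta^*)=Z_{s,t}[Y]\mu_s(\theta^*)$. The same holds for any other state, with its likelihood in place of $p_i$.

## III. Innovations and Spatial Societies

Our first theorem requires that useful information be available near each agent.

*Definition 1:* The truth is *identifiable within distance $R$* if, for every $i$ and every $\theta\neq\theta^*$, some agent $j$ with $d(i,j),d(j,i)\le R$ has $\|\ell_j(\cdot|\theta)-p_j\|_\infty\ge\eta$.

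The remaining theorems concern an innovation that comes in two versions.

*Definition 2:* An *$\varepsilon$-seeded environment* has three states: the *status quo* $\theta^\circ$, the truth $\theta^*$, and the *exaggeration* $\theta^+$. Their likelihoods $p_i^\circ,p_i,p_i^+$ satisfy

$$\|p_i-p_i^\circ\|_\infty\ge\eta,\qquad p_i^+\propto p_i\,(p_i/p_i^\circ)^{\varepsilon}\qquad\text{for all }i.$$

One agent $o$, the *originator*, assigns prior probability at least $\eta$ to each of $\theta^*$ and $\theta^+$. All others are certain of $\theta^\circ$. We write $|i|=d(o,i)$.

The originator may well favor the truth over the exaggeration. When $\varepsilon=0$ the two coincide, and the truth competes only with the status quo.

*Definition 3:* Fix a nondecreasing function $V$ with $\log V(k)=o(k)$. A society is *spatial* if signals are independent across agents, every ball of radius $k$ contains at most $V(k)$ agents, and $v_ia_{ij}=v_ja_{ji}$ for some numbers $v_i\in[\eta,1]$.

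The last condition, reversibility, holds for symmetric weights. It also holds when each agent in an undirected graph of bounded degree weights herself and her neighbors equally.

Below, $c$ and $C$ denote positive constants that may change from line to line. They depend only on $\eta,R,|\Theta|$ in Section IV, and only on $\eta,V$ afterwards. They never depend on $n$ or $\varepsilon$.

## IV. Learning in Time Proportional to the Diameter

We begin with two lemmas. The first turns a local drift inequality into a bound that is free of the network. Let $\psi(g)=g^2/(1+g)$.

*Lemma 1:* Let $k\geq 1$, $0<\sigma\le\eta^k$ and $0\le\vartheta\le1$. Suppose that an adapted process $G_t(j)\in[0,\infty]$ satisfies

$$\mathbb E_tG_{t+k}(j)\le(A^kG_t)(j)-\sigma\psi(G_t(j))+\sigma\vartheta^2\tag{5}$$

whenever $(A^kG_t)(j)$ is finite. If $\mathbb EG_s(j)\le g$ for all $j$ with $d(j,i)\le Nk$, and $N\ge C\sigma^{-1}\log(2+g)$, then

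$$\mathbb EG_{s+Nk}(i)\le C\big(\vartheta+1/(\sigma N)\big).$$

Here $C$ is an absolute constant. The same holds with $\mathbb E_s$ in place of $\mathbb E$.

*Proof:* Let $g_l$ be the maximum of $\mathbb EG_{s+lk}(j)$ over $d(j,i)\le(N-l)k$. Since $\psi$ is convex, $\psi'\le1$ and $A^k(j,j)\ge\sigma$,

$$g_{l+1}\le g_l-\sigma\psi(g_l)+\sigma\vartheta^2 .$$

The right side is increasing in $g_l$. For $g_l\ge4\vartheta$ it is at most $g_l-\frac\sigma4\min\{g_l,g_l^2\}$. So the sequence cannot leave $[0,4\vartheta]$ after entering it. Before that, it decreases geometrically until it is at most one, and then $1/g_l$ grows by at least $\sigma/4$ per step. ∎

A mixture of false states can produce a correct forecast. The second lemma shows that it cannot do so reliably for two periods in a row. Put

$$h_{i,t}^2=1-\sum_\omega\sqrt{p_i(\omega)m_{i,t}(\omega)},\qquad \bar h_{i,t}^2=h_{i,t}^2+\mathbb E_th_{i,t+1}^2,$$

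and note that $\|m_{i,t}-p_i\|_\infty\le3h_{i,t}$.

*Lemma 2:* For every signal $\omega$,
$$\sum_\theta\mu_{i,t}(\theta)\big(\ell_i(\omega|\theta)-p_i(\omega)\big)^2\le C\bar h_{i,t}.$$

*Proof:* The sum equals $S+(m_{i,t}(\omega)-p_i(\omega))^2$, where $S$ is the variance of $\ell_i(\omega|\cdot)$ under $\mu_{i,t}$. Given the past, $m_{i,t+1}(\omega)$ is a function of the next signal $\omega'$. By (1), its value at $\omega'=\omega$ exceeds its average under $m_{i,t}$ by $a_{ii}S/m_{i,t}(\omega)\ge\eta S$. So for some $\omega'$ it differs from $p_i(\omega)$ by at least $\eta S/2$. That signal has probability at least $\eta$, whence $\mathbb E_th_{i,t+1}^2\ge cS^2$. ∎

*Theorem 1:* Suppose that the truth is identifiable within distance $R$, that some agent $o$ has $\mu_{o,0}(\theta^*)=\pi>0$, and that $d(o,i)\le D$ for all $i$. Then, for every $i$,

$$\mathbb E\big[1-\mu_{i,t}(\theta^*)\big]\le C/t\qquad\text{for all }t\ge C\big(D+\log(1/\pi)\big).$$

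The network may be directed, signals may be correlated across agents, and the other priors are arbitrary. The linear dependence on $D$ cannot be improved, since beliefs cross one link per period.

*Proof:* Let $F_t(i)=\mu_{i,t}(\theta^*)^{-1/2}$ and $k=2R+2$. Convexity in (1) gives $F_{t+k}\le Z_{t,t+k}[-Y/2]F_t$. Since $\mathbb E_te^{-Y(j,t+1)/2}=1-h_{j,t}^2$, the random factor of each path has conditional mean at most one.

Given the history up to $t$, choose $\theta\neq\theta^*$ with $\mu_{i,t}(\theta)\ge(1-\mu_{i,t}(\theta^*))/|\Theta|$, and let $j$ be as in Definition 1. Take a path that goes from $i$ to $j$ in $R$ steps, pauses twice, and returns to $i$ in $R$ steps. The partial products of its random factor are bounded below, so this factor has conditional mean at most $1-c\,\mathbb E_t\bar h_{j,t+R}^2$. By Lemma 2 and (2), $\bar h_{j,t+R}\ge c\mu_{i,t}(\theta)$. Therefore

$$\mathbb E_tF_{t+k}(i)\le(A^kF_t)(i)-cF_t(i)\big(1-\mu_{i,t}(\theta^*)\big)^2.\tag{6}$$

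As $F(1-F^{-2})^2\ge\psi(F-1)$, the process $G=F-1$ satisfies (5) with $\vartheta=0$. At any time $s\in[D,D+k)$, (2) gives $G_s\le\pi^{-1/2}\eta^{-s}$. Choose such an $s$ congruent to the target time modulo $k$, apply Lemma 1, and use $1-\mu(\theta^*)\le2G$. ∎

## V. The Exaggeration Arrives First

We now consider an $\varepsilon$-seeded environment in a spatial society, with $0\le\varepsilon\le\varepsilon_0$ for a small constant $\varepsilon_0$. We use three standard inequalities. The first is the Carne–Varopoulos bound for reversible chains [20, Ch. 13]:

$$A^t(i,j)\le2\sqrt{v_j/v_i}\,\exp\big(-d(i,j)^2/2t\big).\tag{7}$$

The second is the bounded differences inequality [21]. A function of $N$ independent variables, each of which can change it by at most $a$, falls $y$ below its mean with probability at most $e^{-2y^2/(Na^2)}$. The third is Hoeffding's lemma [21]: if $|J|\le a$, then $\mathbb Ee^{\tau(J-\mathbb EJ)}\le e^{\tau^2a^2/2}$.

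### A. One-Step Estimates

Define the evidence against the status quo, its mean, and its fluctuation by

$$X(i,t)=\log\frac{p_i(\omega_{i,t})}{p_i^\circ(\omega_{i,t})},\qquad K_i=\mathbb EX(i,t),\qquad\xi=X-K.$$

All three are bounded, $K_i\ge c$, and $\operatorname{Var}\xi\ge c$. Also $\log(p^+/p)=\varepsilon\xi-\log\mathbb Ee^{\varepsilon\xi}$, where the last logarithm lies in $[0,C\varepsilon^2]$.

Let $w_t(i)=\mu_{i,t}(\theta^\circ)$ and $x_t(i)=1-w_t(i)$. Suppressing indices, the forecast is $m=wp^\circ+xq$, where $q$ is a mixture of $p$ and $p^+$. Thus $|\log(q/p)|\le C\varepsilon$. With $Y'=\log(q/m)$, we have $x_t=Z_{s,t}[Y']x_s$.

For the signal of period $t+1$ and any $\lambda\in[0,1]$,

$$\mathbb E_t[p^\circ/m]\le1-cwx+C\varepsilon,\tag{8}$$
$$\mathbb E_te^{-Y'/2}\le1-cw^2+C\varepsilon^2,\tag{9}$$
$$\mathbb E_te^{Y-\lambda\xi}\le1+C(\lambda^2+\varepsilon^2+w^2).\tag{10}$$

For (8), note that $p^\circ/m-1=x(p^\circ-q)/m$ has mean $-wx\sum_\omega(p^\circ-q)^2/m$ under $q$, and that replacing $q$ by $p$ costs at most $C\varepsilon$. For (9), the mean of $\sqrt{m/q}$ under $q$ is at most $1-cw^2$, and the replacement costs $C\varepsilon w\le cw^2/2+C'\varepsilon^2$. For (10), use $e^z\le1+z+Cz^2$ for bounded $z$, together with $|Y|\le C(w+\varepsilon)$ and $\mathbb E_tY\le C(w+\varepsilon)^2$.

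### B. The Advancing Front

The next lemma shows that averaging over paths makes noisy evidence worth strictly more than its mean.

*Lemma 3:* There is a constant $\kappa\in(0,1]$ such that, whenever $t-s\ge\max\{2,d(j,i)\}$,

$$\mathbb E\log Z_{s,t}[X-\kappa](i,j)\ge\log Z_{s,t}[K+\kappa](i,j).$$

*Proof:* For $\tau\in[0,1]$ put $\varphi_\tau=K+\kappa-2\kappa\tau^2+\tau\xi$. Let $P_e$ be the share of $Z_{s,t}[\varphi_\tau](i,j)$ contributed by the paths that pause at $e$. Then

$$\frac d{d\tau}\mathbb E\log Z_{s,t}[\varphi_\tau](i,j)=\sum_e\mathbb E\big[P_e\,(\xi(e)-4\kappa\tau)\big].$$

We claim that $P_e\le1-c$ for all fields bounded by a fixed constant. Let $\gamma$ pause at $e=(l,k)$. If $k<t$, replace $\gamma_k$ by $\gamma_{k+1}$ when $\gamma_{k+1}\ne l$, and by a fixed neighbor of $l$ otherwise. If $k=t$, modify $\gamma_{k-1}$ in the same way, using $\gamma_{k-2}$. Links are bidirectional, so the result is a path with the same endpoints that does not pause at $e$. This map is injective and changes weights by a bounded factor, which proves the claim.

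Now fix every variable except $\xi(e)$. As a function of $\xi(e)$, the share $P_e$ has derivative $\tau P_e(1-P_e)\geq c\tau P_e$, and it varies by at most a constant factor. Since $\xi(e)$ is centered and has variance at least $c$, we get $\mathbb E[P_e\xi(e)]\ge c\tau\,\mathbb EP_e$, with $c$ independent of $\kappa\le1$. For $\kappa\le c/4$ the derivative above is therefore nonnegative. ∎

We compare $x$ with a deterministic front. Let $\hat A=Z_{0,1}[K+\kappa]$, let $u_0$ be the indicator of $o$, and put $u_{t+1}=\min\{1,\hat Au_t\}$. For $s<t$,

$$u_t\ge\min\{\eta^{t-s},\ \hat A^{t-s}u_s\},\qquad x_t\ge\min\{e^{-C(t-s)},\ Z_{s,t}[X-\kappa]x_s\}.\tag{11}$$

To see the second inequality, note that $Y'(j,k)\ge X(j,k)-\kappa$ whenever $x_{k-1}(j)$ is below a small constant. If this is the case along every path on $[s,t]$ that ends at $i$, the second bound applies. Otherwise (2) gives the first bound. The inequality for $u$ follows in the same way, according to whether the cap at one is ever reached.

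We have $\hat A\ge A+cI=(1+c)P$, where $P$ is stochastic and reversible. Moreover, $P^{2k}(j,j)\ge\eta\sum_iP^k(j,i)^2\ge\eta/V(k)$. By subexponential growth there is a constant $b_0\geq2$ with

$$\hat A^{b_0}(j,j)\ge e^2\quad\text{for all }j.\tag{12}$$

Define the region behind the front by $\Gamma=\{(j,t):t\ge0,\ u_t(j)\ge\eta^{2b_0}\}$. We have $u_{|j|}(j)\ge\eta^{|j|}$. By (11) and (12), this lower bound grows by a factor $e^2$ every $b_0$ periods until it reaches $\eta^{b_0}$. Hence, for an integer constant $C_1\geq 1$,

$$(j,t)\in\Gamma\quad\text{whenever }t\ge C_1|j|.\tag{13}$$

Fix a small $\delta>0$, let $T$ be a time horizon, and put $B=\lceil\delta T\rceil$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $C'e^{-c'T}$. Here $c',C'$ may depend on $\delta$ and on other fixed parameters, but not on $n$ or $\varepsilon$. We may thus assume that $T$ is large. We may also intersect $e^{o(T)}$ such events, for instance over all pairs of times up to $2T$ and all pairs of agents within distance $2T$ of $o$.

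*Lemma 4:* W.o.p., $x_t\ge e^{-CB}u_t$ for all $t\le T$.

*Proof:* The signals of one period change the logarithm of a nonzero entry of $Z[X-\kappa]$ by at most $C$. By Lemma 3 and bounded differences, w.o.p.
$$Z_{s,s+B}[X-\kappa](i,j)\ge e^{-\delta B}\hat A^B(i,j)\quad\text{for all }s,|i|,|j|\le T.$$
For $t<B$, (2) gives $x_t\ge e^{-CB}u_t$. Since $u_{s+B}\le\min\{1,\hat A^Bu_s\}$, induction with (11) gives $x_{t+kB}\ge e^{-CB-k\delta B}u_{t+kB}$ as long as $t+kB\le T$. In that range $k\delta\le1$. ∎

### C. Behind the Front

Selection should stop once the status quo has been abandoned. Since belief can travel along exceptional paths, we need to establish this for all paths simultaneously.

Let $H=C_2B$, where the integer constant $C_2$ is fixed in the next proof. Call $(j,s)$, with $s\le T$, *settled* if there are $j_0,s_0$ with

$$d(j,j_0)\le B,\qquad s\le s_0\le s+B,\qquad(j_0,s_0-H)\in\Gamma.$$

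This is a deterministic property, and it implies $|j|\le T$ and $s\geq H-B$.

*Lemma 5:* For every $\Delta>0$ there is $\varepsilon_\Delta>0$ such that, if $\varepsilon\le\varepsilon_\Delta$, then w.o.p. every path on $[s,s+B]$ that starts at a settled point $(j,s)$ satisfies

$$\sum_{t=s}^{s+B}w_t(\gamma_t)^2\le\Delta B.$$

*Proof:* *Step 1: a lower bound on $x$.* Let $\zeta_k(i)=\log Z_{kb_0,(k+1)b_0}[X-\kappa](i,i)$. For fixed $i$ these variables are bounded and i.i.d., with mean at least $2$ by Lemma 3 and (12). Put $L_0(i)=0$ and $L_{k+1}(i)=\max\{0,L_k(i)-\zeta_k(i)\}$. Iterating (11) gives, for $k\geq k_1$,

$$\log x_{kb_0}(i)\ge\min\Big\{-C-L_k(i),\ \log x_{k_1b_0}(i)+\sum_{l=k_1}^{k-1}\zeta_l(i)\Big\}.$$

Let $(j,s)$ be settled and $d(i,j)\le4B$. Choose $k_1$ with $5B\le k_1b_0-(s_0-H)\le6B$. By Lemma 4 and (2), w.o.p. $\log x_{k_1b_0}(i)\ge-C_3B$, where $C_3$ does not depend on $C_2$.

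If $|t-s|\le B$ and $k=\lfloor t/b_0\rfloor$, the sum above has at least $(C_2-9)B/b_0$ terms. Fix $C_2\ge9+b_0C_3$. W.o.p. every such sum exceeds its number of terms, so the second entry of the minimum is nonnegative. Using (2) again, w.o.p.

$$x_t(i)\ge c\exp\big(-L_{\lfloor t/b_0\rfloor}(i)\big)\quad\text{for }d(i,j)\le4B,\ |t-s|\le B.\tag{14}$$

*Step 2: $L$ is rarely large.* Let $I_\Lambda(i,t)$ be the indicator of $L_{\lfloor(t-1)/b_0\rfloor}(i)>\Lambda$. We claim that there is a function $\nu(\Lambda)$, tending to zero as $\Lambda\to\infty$, such that

$$\mathbb P\Big(\sum gI_\Lambda>y+\nu(\Lambda)\sum g\Big)\le e^{-cy}\tag{15}$$

for every $y>0$ and every deterministic, finitely supported $g(i,t)\in[0,1]$.

Consider one agent. The return time $N$ of $L$ to zero satisfies $\mathbb P(N>k)\le e^{-2g_*k}$ for a constant $g_*>0$, and an excursion above $\Lambda$ has $N\ge c\Lambda$. Take weights $g_k\in[0,g_*]$. Since $e^z\le1+ze^z$, an excursion starting at time $l$ contributes to $\exp(\sum_kg_k\mathbf 1\{L_k>\Lambda\})$ a factor with mean at most

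$$1+\mathbb E\Big[\mathbf 1\{N\ge c\Lambda\}\,e^{g_*N}\sum_{k=l+1}^{l+N}g_k\Big].$$

By the strong Markov property and backward induction on $l$, the mean of the whole exponential is at most the product of these bounds over $l$. That product is at most $\exp(\nu(\Lambda)\sum_k g_k)$, where $\nu(\Lambda)\to0$ is a uniform bound on $\mathbb E[Ne^{g_*N};N\ge c\Lambda]$.

The agents split into $V(2b_0)$ classes whose members are more than $2b_0$ apart, and within a class the processes $L(i)$ are independent. Hölder's inequality over the classes gives $\mathbb E\exp(\tau\sum gI_\Lambda)\le\exp(\tau\nu(\Lambda)\sum g)$ for $\tau=g_*/(b_0V(2b_0))$. This proves (15).

For an integer $b\ge1$, define the *$b$-tube* of a path $\gamma$ on $[s,s+B]$ as

$$\mathcal T=\{(i,t):s\le t\le s+B,\ d(i,\gamma_{s+b\lfloor(t-s)/b\rfloor})\le b\}.$$

It contains the path and has at most $2BV(b)$ points. At most $V(b)^{B/b}$ tubes arise from a given starting point. So for any $\alpha>0$, if $b$ is large enough, an estimate that fails for each tube with probability at most $e^{-c\alpha B}$ holds w.o.p. for all tubes from all settled points.

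Apply this to (15) with $g=\mathbf 1_{\mathcal T}$ and $y=\Delta B/4$, and then take a large threshold $\Lambda_1$. In view of (14), w.o.p. every path in the lemma satisfies

$$x_{t-1}(\gamma_t)\ge ce^{-\Lambda_1}\quad\text{at all but }\Delta B/2\text{ of its times}.\tag{16}$$

*Step 3: the status quo dissipates.* Fix $\alpha>0$ and a $b$-tube $\mathcal T$ from a settled point $(j,s)$, where $b$ will be chosen anew. Let $\mathcal T_t$ be its section at time $t$, and let $\varepsilon\le\beta\le1/2$. Define

$$\rho_{s+B+1}=0,\qquad\rho_t=\max\{\mathbf 1_{\mathcal T_t},(1-\beta)A\rho_{t+1}\}\quad(s-B\le t\le s+B).$$

Then $0\le\rho\le1$, $\rho=1$ on $\mathcal T$, and $\rho$ is supported within distance $4B$ of $j$. The matrix $A$ is self-adjoint for $\langle f,g\rangle=\sum_iv_if(i)g(i)$, and $\rho_t\le\sum_k(1-\beta)^kA^k\mathbf 1_{\mathcal T_{t+k}}$. Hence $\sum\rho\le C|\mathcal T|/\beta$, and $\langle\rho_{s-B},1\rangle\le1$ for large $T$.

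Let $\hat w=w_tp^\circ/m$ be an agent's Bayesian posterior on the status quo. Put $f(w)=w+c_0w^2$ and $J=f(\hat w)-f(w_t)$. We have $|\hat w-w_t|\le Cw_tx_t$. So by (8), for a small constant $c_0$,

$$|J|\le Cw_tx_t,\qquad\mathbb E_tJ\le-cw_t^2x_t+C\varepsilon w_t.$$

Since $f$ is a convex quadratic, (1) gives

$$f(w_{t+1}(i))\le(Af(w_t))(i)+a_{ii}J(i)-c\big(\hat w(i)-w_{t+1}(i)\big)^2 .$$

Multiply by $v_i\rho_{t+1}(i)$ and sum over $i$ and $s-B\le t<s+B$, using $A\rho_{t+1}\le(1+2\beta)\rho_t$.

Given the past, the variables $J(i)$ are independent. By Hoeffding's lemma and Markov's inequality, their weighted, centered sum over all these periods is at most $y+C\tau\sum\rho_{t+1}w_t^2x_t$, except with probability $e^{-\tau y}$. Take $\tau$ to be a small constant. Since $f\ge0$, telescoping yields

$$\sum\rho_{t+1}\big[w_t^2x_t+(\hat w-w_{t+1})^2\big]\le C\Big(1+y+\beta\sum\rho_tw_t+\varepsilon\sum\rho_{t+1}w_t\Big).$$

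Now $\hat w\le Cw_t$ and $w_t\le Cw_{t+1}$. With sums taken over $s-B<t\le s+B$ from here on, it follows that

$$\sum\rho_tw_t^2x_{t-1}\le C\Big(1+y+\beta\sum\rho_tw_t\Big).$$

Where $I_\Lambda=0$, (14) gives $C\beta w_t\le\frac12w_t^2x_{t-1}+C'e^\Lambda\beta^2$. The remaining points are controlled by (15) with $g=\beta\rho$. Taking $y=\alpha B$, we obtain

$$\sum_{(i,t)\in\mathcal T}w_t(i)^2x_{t-1}(i)\le C\Big(1+\alpha B+\big(e^\Lambda\beta+\nu(\Lambda)\big)BV(b)\Big).$$

Choose $b$ so that this holds w.o.p. for all tubes. Then choose $\Lambda$, and then $\beta$, so that the right side is at most $C\alpha B$ for large $T$. With (16), every path in the lemma satisfies
$$\sum_t w_t(\gamma_t)^2\le\Delta B/2+Ce^{\Lambda_1}\alpha B.$$
The threshold $\Lambda_1$ was fixed before $\alpha$, so a small $\alpha$ completes the proof, with $\varepsilon_\Delta=\min\{\beta,\varepsilon_0\}$. ∎

### D. The Main Theorem

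*Theorem 2:* Consider an $\varepsilon$-seeded environment in a spatial society, and an agent $i$ at distance $r\ge1$ from the originator.

(a) If $0\le\varepsilon\le\varepsilon_0$, then
$$\mathbb E\mu_{i,t}(\theta^\circ)\le C(\varepsilon+1/t)\qquad\text{for all }t\ge Cr.$$

(b) For every $M\ge1$ there are $\varepsilon_M,c_M,C_M>0$, depending only on $M,\eta,V$, such that if $0<\varepsilon\le\varepsilon_M$, then
$$\mathbb E\max_{t\le Mr}\mu_{i,t}(\theta^*)\le C_Me^{-c_M\varepsilon r}.$$

For $\varepsilon=0$, part (a) says that an unrivaled truth reaches the agent in time $O(r)$. For a fixed $\varepsilon\in(0,\varepsilon_M]$, the two parts give, as $r\to\infty$,

$$\mathbb E\mu_{i,t}(\theta^+)\ge1-C\varepsilon-o(1)\qquad\text{throughout }Cr\le t\le Mr.$$

This error is not ordinary statistical uncertainty. For any fixed collection of signals, the likelihood ratio of $\theta^+$ to $\theta^*$ has mean one under the truth. A Bayesian with the originator's prior is therefore unlikely to become confident of $\theta^+$.

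Each assumption on the society has a specific role. Independence lets paths profit from local luck. Reversibility makes it costly for belief to travel without the help of evidence, through (7). Subexponential growth keeps a new idea from being diluted and makes our estimates hold on all paths at once.

*Example 1:* Farmers live on a large square grid and weight themselves and their neighbors equally. A new seed succeeds with probability $0.6$. All but one of the farmers are sure that this probability is $0.5$. The remaining farmer gives probability $0.9$ to the correct value and $0.1$ to a slightly higher one. This is a seeded environment in a spatial society, with $\eta=0.1$ and $V(k)=(2k+1)^2$. If the higher value is close enough to $0.6$, distant farmers pass from the old opinion to near certainty of the inflated one. They keep it for many times as long as the news took to reach them.

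*Proof of Theorem 2(a):* Let $F=x^{-1/2}$ and $G=F-1$. Convexity and (9) give

$$\mathbb E_tG_{t+1}\le AG_t-cF_tw_t^2+C\varepsilon^2F_t.\tag{17}$$

Since $Fw^2\ge\psi(G)$ and $F\le2+\psi(G)$, inequality (5) holds with $k=1$, $\sigma=c$ and $\vartheta=C\varepsilon$.

Let $t\ge2C_1r$, $N=\lfloor t/(4C_1)\rfloor$ and $s=t-N$. By (13), $(j,s)\in\Gamma$ whenever $d(j,i)\le N$. By Lemma 4 with $T=t$, w.o.p.

$$x_s(j)\ge e^{-CB}\quad\text{for all }j\text{ with }d(j,i)\le N.\tag{18}$$

Take $\delta$ to be a small constant. On the event (18), the conditional form of Lemma 1 gives $\mathbb E_sG_t(i)\le C(\varepsilon+1/t)$. Finally, $w\le\min\{1,2G\}$. ∎

*Proof of Theorem 2(b):* We may take $M$ to be an integer. Put $T=Mr$, and let $t\le T$ and $\varepsilon\le\lambda\le1$. We will show that $Z_{0,t}[Y-\lambda\xi](i,o)$ is exponentially small, which expresses the fact that paths without a surplus of good luck carry almost no belief. The parameters $\lambda,\Delta,\delta$ will depend only on $M,\eta,V$. Write $\delta'=\delta\log(1/\delta)$.

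*Step 1: average evidence cannot keep up with the front.* By induction,

$$Z_{0,t}[(K+\kappa)\mathbf 1_{\Gamma^c}](\cdot,o)\le u_t\le1.$$

Indeed, $u_{t+1}=\hat Au_t$ at points outside $\Gamma$, while $Au_t\le u_{t+1}$ everywhere.

Let $U=\{(j,k):(j,k-H)\notin\Gamma\}$. Delete the first $H$ pauses of a path, or all of them if there are fewer. Every remaining pause moves $H$ periods earlier, so it was in $U$ exactly when it is now outside $\Gamma$. The original path is determined by the shorter one and the deleted times. Therefore

$$Z_{0,t}[(K+\kappa)\mathbf 1_U](i,o)\le e^{CH}\sum_{k\le H}\binom Tk\le e^{C\delta'T}.$$

Since $K\le(1-c)(K+\kappa)$, we may interpolate with the zero field by (3). Then (7) gives

$$Z_{0,t}[K\mathbf 1_U](i,o)\le C\exp\big(C\delta'T-cT/M^2\big).\tag{19}$$

*Step 2: comparison on blocks.* W.o.p. the following hold on all subintervals of $[0,T]$, for all endpoints within distance $T$ of $o$:

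$$Z[Y-\xi-C\varepsilon]\le e^{\delta B}Z[K],\tag{20}$$
$$Z[Y-\lambda\xi-C(\lambda^2+w^2)]\le e^{\delta B}Z[0],\tag{21}$$
$$Z[0]\le e^{\delta B}Z[Y].\tag{22}$$

Here $w$ at a pause $(j,k)$ means $w_{k-1}(j)$. Each bound follows from (4) and Markov's inequality. For (20), use $Y-\xi=K+\log(p^\circ/m)$ and (8). For (21), use (10). For (22), use $\mathbb E_te^{-Y}=1$ and $Z[0]^2\le Z[Y]Z[-Y]$.

Assume that $\varepsilon\le\varepsilon_\Delta$ and that the event of Lemma 5 also holds. We claim that, on any such interval $[s,s']$ of length at most $B$ and for the same endpoints,

$$Z_{s,s'}[Y-\lambda\xi]\le e^{C(\lambda^2+\Delta+\delta)B}\,Z_{s,s'}[Y]^{1-\lambda}\,Z_{s,s'}[K\mathbf 1_U]^\lambda\tag{23}$$

entry by entry. If the starting point is not settled, every possible pause lies in $U$. Then $Z[K]=Z[K\mathbf 1_U]$, and (23) follows from (3) and (20). If it is settled, (21) and Lemma 5 bound the left side by $e^{C(\lambda^2+\Delta+\delta)B}Z[0]$. Then (23) follows from (22) and $Z[0]\le Z[K\mathbf 1_U]$.

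Cut $[0,t]$ into at most $2T/B$ such intervals. Multiply the inequalities (23), sum over the intermediate agents, and apply Hölder's inequality to the sum. Since
$$Z_{0,t}[Y](i,o)=\mu_{i,t}(\theta^*)/\mu_{o,0}(\theta^*)\le1/\eta,$$
inequality (19) yields

$$\log Z_{0,t}[Y-\lambda\xi](i,o)\le C+\big(C(\lambda^2+\Delta+\delta')-c\lambda/M^2\big)T.$$

Take $\lambda$ to be a small multiple of $M^{-2}$, and then $\Delta,\delta$ with $\Delta+\delta'\le\lambda^2$. The right side becomes at most $C-c\lambda T/M^2$.

*Step 3: the exaggeration crowds out the truth.* The belief in $\theta^+$ is at most one, so $Z_{0,t}[Y+\varepsilon\xi](i,o)\le e^{C\varepsilon^2T}/\eta$. Apply (3) to

$$Y=\frac{\varepsilon}{\lambda+\varepsilon}(Y-\lambda\xi)+\frac{\lambda}{\lambda+\varepsilon}(Y+\varepsilon\xi).$$

W.o.p., simultaneously for all $t\le T$, this gives

$$\log\mu_{i,t}(\theta^*)\le C+C\varepsilon^2T-c\varepsilon T/M^2.$$

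For $\varepsilon$ below a small multiple of $M^{-2}$, the right side is at most $C-c\varepsilon r/M$. The exceptional event has probability exponentially small in $r$, uniformly in $\varepsilon$. This proves (b). ∎

## VI. The Length of the Delay

Theorem 2 shows that the delay exceeds any fixed multiple of the distance once $\varepsilon$ is small. We can determine its order when evidence is strong relative to social influence, in the sense that

$$a_{ii}\sum_\omega p_i^\circ(\omega)\log\frac{p_i^\circ(\omega)}{p_i(\omega)}\ \ge\ \eta+\sum_ja_{ij}\log\frac1{a_{ij}}\quad\text{for all }i.\tag{24}$$

For given informative signals and bounded degrees, (24) holds with a suitable $\eta$ whenever self-confidence is high enough.

*Theorem 3:* There is a constant $\varepsilon_1>0$ such that the following hold in every $\varepsilon$-seeded environment with $0<\varepsilon\le\varepsilon_1$. Let $D=\max_j|j|$.

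(a) In any society, spatial or not, every agent satisfies
$$\mathbb E\big[1-\mu_{i,t}(\theta^*)\big]\le\frac{C}{\varepsilon^2t}\qquad\text{for }t\ge CD/\varepsilon.$$

(b) In a spatial society satisfying (24), an agent at distance $r$ from the originator satisfies
$$\mathbb E\mu_{i,t}(\theta^\circ)\le Ce^{-ct}\qquad\text{for }t\ge Cr,$$
$$\mathbb E\mu_{i,t}(\theta^*)\le C(t+1)V(r)e^{-c\varepsilon r}\qquad\text{for }t\le cr/\varepsilon.$$

Under the assumptions of (b), fix $\varepsilon$ and let $D\to\infty$. The most distant agents then abandon the status quo in time of order $D$ and learn the truth in time of order $D/\varepsilon$.

If $V$ is also polynomial, take $r$ large and let $\varepsilon$ be a large multiple of $(\log r)/r$. Part (b) gives $\mathbb E\mu_{i,t}(\theta^+)\ge1-C/r$ throughout $Cr\le t\le cr^2/\log r$. A single rival thus turns a linear learning time into at least a nearly quadratic one.

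*Proof:* (a) The derivation of (17) did not use Definition 3. By (2), $x_D\ge e^{-CD}$. Lemma 1 therefore gives $\mathbb Ex_s(j)^{-1/2}\le C$ for all $j$ at some time $s\le CD$, whose parity we may choose. Comparing the path sums for the two states shows that $\mu_s(\theta^+)\le Ce^{C\varepsilon s}\mu_s(\theta^*)$. Hence
$$\mathbb E\mu_{j,s}(\theta^*)^{-1/2}\le Ce^{C\varepsilon D}.$$

Lemma 2 gives $w\le C\bar h$. Moreover,

$$m-p=w(p^\circ-p)+\mu(\theta^+)(p^+-p),\qquad\|p^+-p\|_\infty\ge c\varepsilon.$$

It follows that $1-\mu(\theta^*)\le C\bar h/\varepsilon$. Repeat the proof of (6) with the path that pauses twice at $i$. It shows that $\mu(\theta^*)^{-1/2}-1$ satisfies (5) with $k=2$, $\sigma=c\varepsilon^2$ and $\vartheta=0$. Lemma 1 now gives the claim for $t\ge C\max\{D/\varepsilon,\varepsilon^{-2}\}$. For $t\le C\varepsilon^{-2}$ it is trivial.

(b) Consider the function

$$\alpha\mapsto a_{ii}^\alpha\sum_\omega p_i(\omega)\big(p_i^\circ(\omega)/p_i(\omega)\big)^\alpha+\sum_{j\ne i}a_{ij}^\alpha.$$

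It equals one at $\alpha=1$, where its derivative is at least $\eta$ by (24). Its second derivative is bounded on $[1/2,1]$. So it is at most $1-c$ at some constant $\alpha<1$.

The odds $O=w/x$ are convex in $w$, and $z\mapsto z^\alpha$ is subadditive. Thus

$$O_{t+1}(i)^\alpha\le\big(a_{ii}O_t(i)\,p^\circ/q\big)^\alpha+\sum_{j\ne i}\big(a_{ij}O_t(j)\big)^\alpha.$$

For small $\varepsilon$, the largest expected value of $O^\alpha$ over the shrinking balls around $i$ therefore contracts by a factor $1-c$ per period. On the event (18), this gives $\mathbb E_sO_t(i)^\alpha\le(1-c)^Ne^{CB}$. Since $w\le O^\alpha$, a small constant $\delta$ yields $\mathbb Ew_t(i)\le Ce^{-ct}$ for every $i$ and all $t\ge2C_1|i|$. This is the first bound.

Now let $y_t(j)=\mathbb E\mu_{j,t}(\theta^*)$. For all $j$ and $t$,

$$y_{t+1}(j)\le(1+C\varepsilon^2)(Ay_t)(j)+Ce^{-c\varepsilon|j|}.$$

If $t\ge2C_1|j|$, this follows from the first bound and (10) with $\lambda=0$. Otherwise it follows from Theorem 2(b) with $M=2C_1$. Iterating,

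$$y_t(i)\le Ce^{C\varepsilon^2t}\sum_{k=0}^t\sum_jA^k(i,j)e^{-c\varepsilon|j|}.$$

There are at most $V(r)$ agents with $|j|<r/2$, and each is at distance more than $r/2$ from $i$. So for $t\ge1$, (7) gives

$$y_t(i)\le C(t+1)e^{C\varepsilon^2t}\big(e^{-c\varepsilon r/2}+V(r)e^{-r^2/8t}\big).$$

When $t$ is at most a small multiple of $r/\varepsilon$, this is the second bound. ∎

## VII. Conclusions

We studied the spread of a correct theory from a single agent under linear social influence. When the truth is locally identifiable, it reaches everyone in time proportional to the diameter. In spatial societies, however, the process that carries an idea also selects the evidence most favorable to it. A sufficiently slight exaggeration reaches distant agents first, and it holds back the truth for an arbitrarily large multiple of the travel time. Under strong evidence, the learning time of society has exact order $D/\varepsilon$.

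Two questions remain open. Our lower bounds on the delay use subexponential growth, so they do not cover expanders. We also do not know whether $D/\varepsilon$ remains the exact order in spatial societies that violate (24).
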